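\documentclass{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\Esym}{\mathrm{E}}
\newcommand{\E}[1]{\Esym\left[#1\right]}
\newcommand{\Prob}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\mr}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\begin{frontmatter}

\title{Spitzer's formula up to universal constants for a fluid queue fed by
Poisson sessions and on/off sources with decreasing hazard rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies a fluid queue which multiplexes independent traffic
sources onto a constant rate server. The input is any finite number of on/off
sources whose on and off periods have non-increasing hazard rates, together
with a Poisson stream of constant rate sessions. Heavy tails and long-range
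dependence are allowed. Let $S(t)$ be the work arriving in time $t$ less the
work which could be served. The expected queue length is shown to lie between
$1/2$ and $31$ times $\int_0^\infty \Esym[S(t)^+]\,dt/t$, which is the value
given by Spitzer's formula for input with independent increments. The factor
$31$ falls to $2$ if every on/off source is Markov. The constants do not
depend on the load, the number of sources or the distributions. Similar bounds
hold for increasing convex functions of the queue length. They give a
necessary and sufficient condition for each moment of order at least one to be
finite.
\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper gives upper and lower bounds, within a fixed factor of each other,
for the expected queue length of a multiplexer. Time is continuous and the
server removes work at a constant rate $c$. The input is a sum of independent
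stationary parts of the following kinds.
\begin{itemize}
\item There are finitely many {\em on/off sources}. Each sends work at its own
constant rate while {\em on\/} and sends nothing while {\em off}.
\item The lengths of the on and off periods are independent. They have finite
means and non-increasing hazard rates, and their distributions may differ from
source to source.
\item There is a Poisson stream of {\em sessions}. Each session sends work at
a constant rate for a random duration. The joint distribution of rate and
duration is arbitrary, provided that the mean duration and the mean work are
finite.
\end{itemize}
Either kind may be absent. The class contains the Markov model of
\cite{anick1982}, the heavy-tailed on/off model of \cite{taqqu1997} with
Pareto (type II) periods, and the M/G/$\infty$ traffic model.

Clegg \cite{clegg2006} solved a discrete-time queue with one on/off source and
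memoryless off periods. The expected queue length there depends only on first
and second moments, and it is infinite for the long-range dependent choices of
on period. The solution needs the source to keep the server busy whenever it
is on. On a shared link many sources must usually be on together before a
queue forms, and the method then fails. This leaves the question behind that
work, namely which statistics of the traffic decide the delay. The mean and
the autocorrelation are not enough \cite{hajek1998}.

For the input above, the answer is that the distributions of the amount of
work in a single interval are enough, up to a constant factor. Let $A(t)$ be
the work arriving in $[0,t]$, let $Q$ be the equilibrium queue length and let
$z^+=\max(z,0)$. It is shown that
\begin{equation}
\frac12\int_0^\infty \E{(A(t)-ct)^+}\frac{dt}{t}
\;\leq\; \E{Q}\;\leq\;
\kappa\int_0^\infty \E{(A(t)-ct)^+}\frac{dt}{t},
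\label{eqn:main}
\end{equation}
where $\kappa=31$. If every on/off source is Markov, and in particular if
there are only sessions, then $\kappa=2$. No limit is taken, so the same
inequalities apply in light traffic, in heavy traffic and with any number of
sources. Theorem \ref{thm:main} gives corresponding bounds for all moments of
order at least one, for the integrated tail of $Q$ and for the transient
queue.

Section \ref{sec:model} defines the model and discusses earlier work. The
bounds are derived in section \ref{sec:solve}, where it is also shown that the
integral in \eqref{eqn:main} equals $\E{Q}$ for one source with exponential
off periods. Section \ref{sec:tests} shows by examples that each bound can
fail by an unlimited factor for input outside the class.

\section{A multiplexed queuing model}
\label{sec:model}

An on/off source is a stationary alternating renewal process
$\{X(t):t\in\mr\}$ with values $1$ (on) and $0$ (off), together with a rate
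$r$. It sends work at rate $rX(t)$. Its on periods have density $f_1$ and tail
$\overline{F}_1$, and its off periods have density $f_0$ and tail
$\overline{F}_0$. Both means are finite. The assumption on the hazard rates is
that
\begin{equation*}
w_1=\overline{F}_1/f_1 \quad\text{and}\quad w_0=\overline{F}_0/f_0
\end{equation*}
are non-decreasing on $(0,\infty)$. This holds for every mixture of
exponential distributions. Examples are the Pareto tail $(1+s/b)^{-\gamma}$
with $\gamma>1$, and the Weibull and gamma distributions with shape at most
one. The source is {\em Markov\/} if both periods are exponential, so that
$w_1$ and $w_0$ are constant.

Sessions begin at the points of a Poisson process of finite rate $\nu$. They
carry iid marks $(r,L)$ with $\E{L}<\infty$ and $\E{|r|L}<\infty$. A session
which begins at $s$ sends work at rate $r$ during $[s,s+L]$. The rates of
sources and sessions may have either sign. A negative rate represents a loss
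of service capacity with the sign reversed, and it causes no extra difficulty.

Let $Y(t)$ be the total input rate and put
\begin{equation*}
A(t)=\int_0^tY(s)\,ds,\qquad S(t)=A(t)-ct .
\end{equation*}
If the queue is empty at time zero then its length at time $T$ is
\begin{equation*}
Q_T=S(T)-\min_{0\leq s\leq T}S(s).
\end{equation*}
By stationarity $Q_T$ has the distribution of $\max_{0\leq t\leq T}[-S(-t)]$.
This increases with $T$ to a limit $Q=Q_\infty$, which is the equilibrium
queue length when $\E{Y(0)}<c$ \cite{loynes1962}.

\subsection{Related work}

For a random walk, Kac \cite{kac1954} and Spitzer \cite{spitzer1956} showed
that the expected maximum is $\sum_n\E{S_n^+}/n$. The integral in
\eqref{eqn:main} is the continuous time form of this sum \cite{baxter1957}.
Those results rest on rearranging the increments, which is not possible for
correlated traffic.

Exact expected delays for several on/off sources were found by Viterbi
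\cite{viterbi1986} and, much more generally, by Dupuis and Hajek
\cite{dupuis1994}. As in \cite{clegg2006}, off periods must be memoryless and
each source must be able to saturate the server. Markov sources can be treated
at any capacity by spectral methods \cite{anick1982}, but $N$ different
sources give $2^N$ states. For regularly varying on periods and session
durations, Zwart, Borst and Mandjes \cite{zwart2004} and Borst and Zwart
\cite{borst2005} found the large buffer asymptotics away from certain critical
capacities. Such results describe the far tail of a fixed system and do not
give the size of the mean. Clegg, Landa and Rio \cite{clegg2013} stress that a
heavy-tailed source which can overload the server alone makes the mean
infinite.

The idea of estimating a queue from the distributions of $A(t)$ is an old one.
There is the simple lower bound $\Prob{Q>b}\geq\sup_t\Prob{S(t)>b}$. Norros,
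Roberts, Simonian and Virtamo \cite{norros1991} obtained upper bounds for
on/off sources from the formula of Bene\v{s} \cite{benes1963}. The closest
work in purpose is the multiscale analysis of Ribeiro, Riedi and Baraniuk
\cite{ribeiro2006}. They approximate the tail of $Q$ from the distributions of
$A(t)$ at a set of time scales. Their simulations indicate that these
distributions matter in a way which correlations do not capture. Mukeru and
Mulaudzi \cite{mukeru2026} recently reported that an approximation modelled on
Spitzer's identities is unexpectedly accurate for fractional Brownian motion.
No earlier two-sided bound for the present model, with constants independent
of all its parameters, is known to the author.

The first step below, equation \eqref{eqn:benes}, is a variant of the argument
behind the Bene\v{s} formula and the ballot theorems for stationary processes
\cite{kallenberg1999}. Cyclic shifts of a path are also a classical tool
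\cite{takacs1967}. What is added here is a comparison with Spitzer's integral
which can be made one source at a time.

\subsection{Basic properties of the system}
\label{sec:basic}

For a single source write $U(s)=\int_0^sX(u)\,du$ for the time spent on. Call
the maximal subintervals of $[0,t]$ on which $X$ is constant the {\em
pieces\/} of the path. The following fact is used repeatedly.
\begin{itemize}
\item[(M)] Suppose that an on stretch of length $d$ is cut out and reinserted
earlier, or an off stretch of length $d$ is cut out and reinserted later. Then
$U(s)$ rises, for every $s$, by an amount in $[0,d]$.
\end{itemize}
This is true because the material which is passed over moves in time by $d$,
and $U(s)$ and $s-U(s)$ are both non-decreasing with slope at most one.
Exchanging two pieces of the same kind is a move of this type or its inverse,
with $d$ the difference of their lengths.

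Consider the paths of an on/off source which have $k\geq1$ switches in $[0,t]$
and pieces of lengths $\ell_0,\dots,\ell_k$. The first and last pieces
contribute tails to the density of the switching times, and the others
contribute densities. The result is
\begin{equation}
C\,w(\ell_0)\,w(\ell_k)\prod_{j=0}^kf(\ell_j),
\label{eqn:density}
\end{equation}
where $1/C$ is the mean cycle length and each $w$ and $f$ takes the subscript
of the piece concerned. In particular the source is reversible in time. If
$X(0)=X(t)$, exchanging the first and last pieces preserves the distribution.

If $X(0)\neq X(t)$ then there are $n$ on pieces and $n$ off pieces for some
$n$. Write $L_j$ and $G_j$ for their lengths in order of appearance. Given $n$
and the two unordered sets of lengths, \eqref{eqn:density} shows that the path
\begin{equation}
\begin{aligned}
L_1G_1L_2G_2\cdots L_nG_n &\quad\text{has weight } w_1(L_1)w_0(G_n),\\
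G_1L_1G_2L_2\cdots G_nL_n &\quad\text{has weight } w_1(L_n)w_0(G_1),
\end{aligned}
\label{eqn:orders}
\end{equation}
with the same constant of proportionality in both lines.

Finally, a non-increasing hazard rate means that the remaining length of a
period is stochastically increasing in its age. Age zero corresponds to a
fresh period.

\subsection{Notation}

The main symbols are listed below.
\begin{itemize}
\item $X_i(t)$, $r_i$, $U_i(t)$ --- the state, rate and time spent on for
source $i$.
\item $Y(t)$, $A(t)$, $S(t)$ --- the input rate, the input and the net input.
\item $Q_T$, $Q$ --- the queue length at time $T$ and at equilibrium.
\item $w_1$, $w_0$ --- the reciprocal hazard rates of on and off periods.
\item $L_j$, $G_j$ --- the lengths of the on and off pieces in $[0,t]$.
\item $y$, $x$ --- the total on time and off time in $[0,t]$.
\item $m_t(u)$, $a_t(u)$ --- the minimum and the average of $S$ over
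$[u,u+t]$.
\item $\varphi$ --- a convex function which is zero on $(-\infty,0]$.
\item $\Phi$, $\Lambda$ --- functionals of the path $U$ on $[0,t]$, with
$\Lambda(U)=t^{-1}\int_0^tU(s)\,ds$.
\end{itemize}

\section{Bounding the queuing model}
\label{sec:solve}

The queue and Spitzer's integral are first written in a common form. The
comparison between them is then reduced to two conditions on a single source,
and these are checked for each kind of input.

In sections \ref{sec:identity} and \ref{sec:reduce} the input is any finite
sum $Y=\sum_ir_iX_i$ with $r_i\neq0$. The $X_i$ are independent, stationary
and reversible, take values in $\{0,1\}$, and switch finitely often in bounded
intervals. The function $\varphi$ is smooth and $T$ is finite. Thus $S$ is
Lipschitz and all the random variables which appear are bounded.

\subsection{An exact identity}
\label{sec:identity}

The function $m_t(u)$ is Lipschitz in $u$. It is differentiable for almost all
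$u$ and hence, by stationarity, almost surely at each fixed $u$. If the
minimum is not at the left end of the window then a small shift to the right
cannot raise it, and similarly at the other end. Therefore
\begin{equation}
m_t'(u)>0\;\Rightarrow\; m_t(u)=S(u),\qquad
m_t'(u)<0\;\Rightarrow\; m_t(u)=S(u+t).
\label{eqn:ends}
\end{equation}

Let $\mu(u)=\min_{u\leq s\leq T}S(s)$, so that
\begin{equation*}
\varphi(Q_T)=\int_0^T\mu'(u)\,\varphi'(S(T)-\mu(u))\,du .
\end{equation*}
Wherever $\mu'(u)\neq0$ one has $\mu(u)=S(u)$, so the argument of $\varphi'$
may be replaced by $S(T)-S(u)$. The integrand then vanishes unless
$S(T)>S(u)$. In that case a small movement of the right end of the window does
not affect the minimum, and so $\mu'(u)=m_t'(u)$ with $t=T-u$. Stationarity
now gives
\begin{equation}
\E{\varphi(Q_T)}=\int_0^T\E{m_t'(0)\,\varphi'(S(t))}dt .
\label{eqn:benes}
\end{equation}
Differentiating $\varphi(S(T)-S(u))$ in the same way gives
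\begin{equation}
\E{\varphi(S(T))}=\int_0^T\E{(Y(0)-c)\,\varphi'(S(t))}dt .
\label{eqn:free}
\end{equation}

Now let $Z$ be either $m_t$ or $a_t$. The process
$[Z(u)-S(u)]\,\varphi'(S(u+t)-S(u))$ is stationary and Lipschitz in $u$, so
its derivative has mean zero. By the product rule,
\begin{equation*}
\E{(Z'(0)-Y(0)+c)\,\varphi'(S(t))}=\E{Z(0)\,(Y(0)-Y(t))\,\varphi''(S(t))}.
\end{equation*}
Integrate this over $t$, and use \eqref{eqn:benes}, \eqref{eqn:free} and
$a_t'(0)=S(t)/t$. The result is the pair of identities
\begin{align}
\E{\varphi(Q_T)}
&=\E{\varphi(S(T))}+\int_0^T\E{m_t(0)\,J_t}dt,
\label{eqn:idmin}\\
\int_0^T\E{S(t)\varphi'(S(t))}\frac{dt}{t}
&=\E{\varphi(S(T))}+\int_0^T\E{a_t(0)\,J_t}dt,
\label{eqn:idavg}
\end{align}
where $J_t=(Y(0)-Y(t))\,\varphi''(S(t))$. The queue differs from Spitzer's
integral only in having a minimum in place of an average. Moreover,
$Y(0)-Y(t)$ is a sum over the sources.

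\subsection{Reduction to a single source}
\label{sec:reduce}

An {\em envelope functional\/} on $[0,t]$ is one of the form
\begin{equation*}
\Phi(U)=\min_{0\leq s\leq t}[U(s)+g(s)]\quad\text{or}\quad
\Phi(U)=\max_{0\leq s\leq t}[U(s)+g(s)],
\end{equation*}
with $g$ continuous. Every such functional satisfies
\begin{equation}
\Phi(U)-\Phi(V)\leq\max_{0\leq s\leq t}[U(s)-V(s)].
\label{eqn:lip}
\end{equation}

A source satisfies the {\em upper condition\/} at $t$ with constant $\kappa$
if, for every envelope functional $\Phi$ and every continuous $q\geq0$,
\begin{equation*}
\E{\Phi(U)(X(0)-X(t))\,q(U(t))}\leq
\kappa\,\E{\Lambda(U)(X(0)-X(t))\,q(U(t))}.
\end{equation*}

Let $U^\ast(s)=U(t+s)-U(t)$ for $0\leq s\leq t$. A source satisfies the {\em
lower condition\/} at $t$ if
\begin{equation*}
\E{(\Phi(U^\ast)-\Phi(U))\,h(U(2t))}\geq0
\end{equation*}
for every continuous non-decreasing function $h$ and every continuous
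functional $\Phi$ on $[0,t]$ which is non-decreasing in the pointwise order.

\begin{lemma}
\label{lem:reduce}
Suppose that every source satisfies the upper condition with constant
$\kappa\geq1$, and the lower condition, at every $t\leq T$. Then
\begin{equation}
\int_0^{2T}\E{\varphi(S(t)/2)}\frac{dt}{t}\;\leq\;\E{\varphi(Q_T)}\;\leq\;
\kappa\int_0^T\E{S(t)\varphi'(S(t))}\frac{dt}{t}.
\label{eqn:bounds}
\end{equation}
\end{lemma}

\begin{proof}
For the upper bound write
$J_t=\sum_ir_i(X_i(0)-X_i(t))\varphi''(S(t))$. In term $i$, condition on all
the other sources. Then $S=r_iU_i+g$ for a fixed continuous $g$. Hence
$m_t(0)=r_i\Phi(U_i)$ for an envelope functional $\Phi$, which is a minimum if
$r_i>0$ and a maximum if $r_i<0$. Also $a_t(0)$ is $r_i\Lambda(U_i)$ plus a
constant. The constant contributes nothing, since reversing source $i$ on
$[0,t]$ changes the sign of $X_i(0)-X_i(t)$ and leaves $U_i(t)$ unchanged.

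Apply the upper condition with $q(v)=r_i^2\varphi''(r_iv+g(t))$ and sum over
$i$. This gives $\E{m_t(0)J_t}\leq\kappa\E{a_t(0)J_t}$. The upper bound
follows from \eqref{eqn:idmin} and \eqref{eqn:idavg}, because
$\E{\varphi(S(T))}\geq0$.

For the lower bound fix $t$ and put $W=m_t(t)-m_t(0)$. For almost all
$u\in[0,t]$,
\begin{equation*}
m_t'(u)\,\varphi'(S(u+t)-S(u))\;\geq\; m_t'(u)\,\varphi'(m_t(t)-m_t(u)).
\end{equation*}
To see this use \eqref{eqn:ends}. If $m_t'(u)>0$ then $S(u)=m_t(u)$, while
$S(u+t)\geq m_t(t)$. If $m_t'(u)<0$ then $S(u+t)\leq S(u)$, so the left side
is zero and the right side is not positive. The right side integrates over
$[0,t]$ to $\varphi(W)$. By stationarity,
\begin{equation}
\E{m_t'(0)\,\varphi'(S(t))}\geq\E{\varphi(W)}/t .
\label{eqn:lowstep}
\end{equation}

Let $S^\ast(s)=S(t+s)-S(t)$ and $\chi=\varphi'(S(2t)/2)$. Then
$W=S(t)+\min S^\ast-\min S$, with both minima over $[0,t]$. Reversal of
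$[0,2t]$ gives $\E{S(t)\chi}=\E{S(2t)\chi}/2$.

Next pass from $S$ to $S^\ast$ by replacing $U_i$ with $U_i^\ast$ for one
source at a time. Given the other sources, step $i$ changes the minimum by
$\Phi(U_i^\ast)-\Phi(U_i)$ for a fixed functional $\Phi$, and
$\chi=h(U_i(2t))$ for a fixed function $h$. Both are non-decreasing if
$r_i>0$, and both are non-increasing if $r_i<0$. The lower condition, applied
to $(\Phi,h)$ or to $(-\Phi,-h)$, shows that
$\E{(\min S^\ast-\min S)\chi}\geq0$.

Therefore $\E{(W-S(2t)/2)\chi}\geq0$, and convexity gives
$\E{\varphi(W)}\geq\E{\varphi(S(2t)/2)}$. Substitute this into
\eqref{eqn:lowstep} and then into \eqref{eqn:benes}, and change the variable
from $t$ to $2t$.
\end{proof}

\subsection{Checking the conditions for a session}

Within $[0,2T]$, a session of duration $L$ which meets that interval has a
start time which is uniform on $(-L,2T)$. It therefore looks exactly like a
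periodic source with on periods $L$, off periods $2T$ and a uniform phase.
Call this a {\em session source}. It is stationary and reversible, and only
one of its on periods meets $[0,2T]$.

\begin{lemma}
\label{lem:session}
At every $t\leq T$, a session source satisfies the lower condition and the
upper condition with $\kappa=2$.
\end{lemma}

\begin{proof}
If $X(0)\neq X(t)$ then the source is on during just $[0,y]$ or just
$[t-y,t]$. In both cases $y$ has the same constant density on
$(0,\min(L,t))$. The two paths $U$ differ by at most $\min(y,t-y)$, and by
\eqref{eqn:lip} so do their values of $\Phi$. The first has a value of
$\Lambda$ which is larger by $y(t-y)/t\geq\frac12\min(y,t-y)$. This proves the
upper condition.

In the lower condition a constant $h$ contributes zero. It is therefore enough
to treat the indicator of $\{U(2t)>b\}$ for $0\leq b<\min(L,2t)$. This event
says that the start time $s$ lies in $I=(b-L,2t-b)$. Let $\psi(s)$ be the
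value of $\Phi$ for a session which starts at $s$. It must be shown that
$\int_I\psi(s-t)\,ds\geq\int_I\psi(s)\,ds$.

Reflection of $[0,t]$ sends the start time $s$ to $\tilde s=t-L-s$, and this
map sends $I$ onto $I-t$. The difference of the two integrals is therefore
$\int_I[\psi(\tilde s)-\psi(s)]\,ds$. The part of $I$ which is symmetric about
$(t-L)/2$ contributes zero. The rest lies to the right of $(t-L)/2$, because
the midpoint of $I$ does. There $\tilde s<s$, and the two sessions overlap
$[0,t]$ by equal amounts. Hence $\psi(\tilde s)\geq\psi(s)$ by (M).
\end{proof}

\subsection{The lower condition for an on/off source}

\begin{lemma}
\label{lem:lower}
An on/off source with non-increasing hazard rates satisfies the lower
condition at every $t$.
\end{lemma}

\begin{proof}
Give a piece the {\em signed length\/} $\ell$ if it is on and $-\ell$ if it is
off. For a path with a switch in $[0,t]$, let $z_0$ and $z_1$ be the signed
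lengths of the first and last pieces. Then $z_1$ gives the state and its age
at time $t$. Define
\begin{equation*}
H(y,z)=\E{h(y+U^\ast(t))\mid\text{signed age $z$ at time $t$}} .
\end{equation*}

The function $H$ is non-decreasing in $z$. Indeed, an older on period has a
stochastically longer remainder, which raises $U^\ast$, and an older off
period lowers it. Also a fresh on start gives a larger $U^\ast$ than a fresh
off start. This is because $L_1G_1L_2G_2\cdots$ is obtained from
$G_1L_1G_2L_2\cdots$ by moves of type (M).

Let $\widehat U(s)=U(t)-U(t-s)$. Reversal of $[0,2t]$ shows that the
expectation in the lower condition equals
$\Esym[(\Phi(\widehat U)-\Phi(U))h(U(2t))]$. Paths with no switch in $[0,t]$
have $\widehat U=U$ and contribute nothing. Condition on the path in $[0,t]$
and then reverse $[0,t]$ in the first term. The expectation becomes
\begin{equation}
\E{\Phi(U)\,\bigl(H(U(t),z_0)-H(U(t),z_1)\bigr);\ \text{a switch in }[0,t]}.
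\label{eqn:signed}
\end{equation}

Suppose first that $X(0)=X(t)$. Exchanging the first and last pieces preserves
the distribution and $U(t)$, and it exchanges $z_0$ and $z_1$. By (M), the
path of the pair with $z_0\geq z_1$ has the larger $U$. These paths therefore
make a non-negative contribution to \eqref{eqn:signed}.

Suppose next that $X(0)\neq X(t)$. Condition on $n$ and on the two unordered
sets of lengths, which fixes $y=U(t)$. The function
\begin{equation*}
V(L,G)=w_1(L)\,w_0(G)\,[H(y,L)-H(y,-G)]
\end{equation*}
is non-negative and is non-decreasing in each argument. Let $\Phi_{\rm on}$
and $\Phi_{\rm off}$ be the values of $\Phi$ on the first and second paths in
\eqref{eqn:orders}. The contribution to \eqref{eqn:signed} is a positive
multiple of
$\sum\Phi_{\rm on}V(L_1,G_n)-\sum\Phi_{\rm off}V(L_n,G_1)$. Here the sums are
over all orderings of the two sets. Now
\begin{align*}
\sum\Phi_{\rm on}V(L_1,G_n)&\geq\sum\Phi_{\rm off}V(L_1,G_n)\\
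&\geq\sum\Phi_{\rm off}V(L_n,G_n)\;\geq\;\sum\Phi_{\rm off}V(L_n,G_1).
\end{align*}
The first step uses $\Phi_{\rm on}\geq\Phi_{\rm off}$. For the second, pair
the orderings by exchanging $L_1$ and $L_n$, and note that $\Phi_{\rm off}$ is
larger when the longer piece is first. For the third, exchange $G_1$ and
$G_n$, and note that $\Phi_{\rm off}$ is larger when the longer piece is last.
\end{proof}

\subsection{The upper condition for an on/off source}

The difficulty here is that an envelope functional may look at the least
favourable point of the path, while $\Lambda$ looks at an average point. The
next lemma shows that this costs only a constant factor.

Fix $n$ on pieces of total length $y$ and $n$ off pieces of total length
$x=t-y$. In this subsection the off pieces carry fixed labels, with lengths
$G_1,\dots,G_n$. Form a random path which starts with an on piece and ends
with off piece $j$. The on pieces and the other off pieces are placed in
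independent uniformly random orders. Let $U^j$ be its time spent on, with
$U^j(s)=0$ for $s<0$. For an envelope functional $\Phi$ put
\begin{equation*}
d_j=\E{\Phi(U^j)-\Phi(U^j(\cdot-G_j))}.
\end{equation*}
The second path here is the first with piece $j$ moved to the front.

\begin{lemma}
\label{lem:shift}
One has $0\leq d_j\leq G_j$ and $\sum_jd_j\leq y$. Suppose that $B$ is a set
of off pieces, each at least as long as every off piece outside $B$, and that
their total length is $b$. Then
\begin{equation}
\sum_{j\in B}d_j\leq 27\,by/t .
\label{eqn:shift}
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from (M) and \eqref{eqn:lip}. If $j$ is chosen
uniformly, the two paths in $d_j$ are uniformly random arrangements which
start on and off respectively. The second distribution is also produced from
the first by moving the first on piece to the end. That piece has mean length
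$y/n$, so $n^{-1}\sum_jd_j\leq y/n$.

These two facts give \eqref{eqn:shift} if $y\geq t/27$ or $b\geq t/27$. Assume
now that $y<t/27$ and $b<t/27$. Fix $j\in B$ and write $G=G_j$ and $U=U^j$. It
will be shown that $d_j\leq27Gy/t$.

Let $\Phi_1$ and $\Phi_2$ be defined as $\Phi$ is, but with $s$ restricted to
$[0,t/2]$ and $[t/2,t]$ respectively. Then $\Phi$ is their minimum or their
maximum. The fall in $\Phi$ caused by a delay is therefore at most the sum of
the falls in $\Phi_1$ and $\Phi_2$, both of which are non-negative. Put
\begin{equation*}
\Delta(v)=\Phi_1(U)-\Phi_1(U(\cdot-v)),
\end{equation*}
which is non-negative and non-decreasing for $v\geq0$.

Generate the order of the $n-1$ other off pieces by giving them independent
uniform marks in $(0,1)$ and arranging them by increasing mark. Let
$\theta=54G/(7t)$, which is less than one. Cut out the off pieces with marks
above $1-\theta$, each with the on piece which follows it. This is a single
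stretch ending where piece $j$ begins. Let $\tau$ be its length and $\eta$ its
on time. Reverse the stretch and put it at the front, giving a path $U'$.

The number of pieces moved is independent of the orderings. Hence $U'$ has the
same distribution as $U$, and $\E{\eta}\leq\theta y$. Also
$U'(s)\leq\eta+U(s-\tau)$ for all $s\in[0,t]$. It follows that
$\E{\Phi_1(U)}\leq\theta y+\E{\Phi_1(U(\cdot-\tau))}$, that is,
\begin{equation}
\E{\Delta(\tau)}\leq\theta y .
\label{eqn:rotate}
\end{equation}

To replace $\tau$ by $G$, reveal the order of the on pieces. Then reveal the
marked off pieces and their marks in increasing order, stopping when the next
one would begin at or after $t/2$. This determines $U$ on $[0,t/2]$ and hence
$\Delta(G)$. The remaining marks are independent and uniform above the last
revealed mark. Each exceeds $1-\theta$ with probability at least $\theta$.

The interval $[t/2,t]$ is covered by on pieces, pieces in $B$, at most one
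revealed piece outside $B$, and the unrevealed pieces outside $B$. Every off
piece outside $B$ has length at most $G\leq b$. The unrevealed pieces outside
$B$ therefore have total length at least $t/2-y-2b\geq7t/18$.

Given what has been revealed, $\tau$ is thus at least a sum of independent
variables with values in $[0,G]$. This sum has mean
$\sigma\geq7\theta t/18=3G$ and variance at most $G\sigma$. By Cantelli's
inequality, the conditional probability that $\tau\leq G$ is at most
\begin{equation*}
\frac{G\sigma}{G\sigma+(\sigma-G)^2}\leq\frac37 .
\end{equation*}
With \eqref{eqn:rotate} this gives
$\E{\Delta(G)}\leq\frac74\theta y=\frac{27}{2}Gy/t$.

For the right half put $\widetilde U(s)=y-U(t-G-s)$, which has the same
distribution as $U$. Put $\widetilde\Phi(V)=-\Phi_2(y-V(t-\cdot))$, which is
an envelope functional on $[0,t/2]$. Then
\begin{equation*}
\Phi_2(U)-\Phi_2(U(\cdot-G))
=\widetilde\Phi(\widetilde U)-\widetilde\Phi(\widetilde U(\cdot-G)),
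\end{equation*}
and so the same bound applies. Adding the two halves gives $d_j\leq27Gy/t$.
\end{proof}

\begin{lemma}
\label{lem:upper}
An on/off source with non-increasing hazard rates satisfies the upper
condition at every $t$ with $\kappa=31$. A Markov source satisfies it with
$\kappa=2$.
\end{lemma}

\begin{proof}
Only paths with $X(0)\neq X(t)$ contribute. Condition on $n$ and on the two
unordered sets of lengths, so that $q(U(t))$ is a constant. By
\eqref{eqn:orders} the path is equally likely to start on or off. Let $K$ be
the mean of $\Phi(U)$ given an on start less its mean given an off start. Let
$K_0$ be the same difference for $\Lambda$. It must be shown that
$K\leq\kappa K_0$.

Exchanging the names on and off replaces $U(s)$ by $s-U(s)$. It leaves $K_0$
unchanged, and it leaves $K$ unchanged if $\Phi$ is replaced by the envelope
functional $V\mapsto-\Phi(s-V)$. It may therefore be assumed that
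$x\geq t/2$.

For either start, \eqref{eqn:orders} says that the on piece and the off piece
at the ends of the path are chosen independently, with weights $w_1$ and
$w_0$. The other pieces are in uniformly random order. Write $\alpha y$ and
$\beta x$ for the mean lengths of the two end pieces. The weights are
non-decreasing, so $\alpha\geq1/n$ and $\beta\geq1/n$.

Now $t\Lambda(U)=y^2/2+P$, where $P$ is the sum of the products of lengths
over all pairs in which an on piece precedes an off piece. Reversal replaces
$P$ by $xy-P$ and exchanges the two starts. For an off start, $P$ has
$n(n-1)/2$ terms and none involves an end piece. If $n\geq2$, each term has
mean $(1-\alpha)(1-\beta)xy/(n-1)^2$. Hence
\begin{equation}
K_0=\frac{xy}{t}\left[1-\frac{n}{n-1}(1-\alpha)(1-\beta)\right]
\geq\frac{xy}{t}\max(\alpha,\beta).
\label{eqn:k0}
\end{equation}
If $n=1$ then $K_0=xy/t$, and the final inequality still holds.

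For a Markov source the weights are constant. Then $K_0=xy/(nt)$, and lemma
\ref{lem:shift} gives $K=n^{-1}\sum_jd_j\leq y/n\leq2K_0$.

In general the end on piece is stochastically longer than a uniformly chosen
on piece. Couple the two choices so that it is at least as long, independently
of the order of the other pieces, and exchange the two pieces. The on pieces
are then in uniformly random order. By (M) and \eqref{eqn:lip}, the mean of
$\Phi$ changes by at most $\alpha y$ for each start. Therefore
\begin{equation*}
K\leq2\alpha y+\sum_j\pi_jd_j,
\end{equation*}
where $\pi_j$ is the probability that off piece $j$ is at the end of the path.

Since $\pi_j$ is non-decreasing in $G_j$, the vector $\pi$ is a non-negative
combination of indicators of sets $B$ of the kind in lemma \ref{lem:shift}.
Thus
\begin{equation*}
\sum_j\pi_jd_j\leq\frac{27y}{t}\sum_j\pi_jG_j=27\beta\frac{xy}{t}.
\end{equation*}
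Using $x\geq t/2$ and \eqref{eqn:k0} gives
$K\leq(4\alpha+27\beta)xy/t\leq31K_0$.
\end{proof}

\subsection{Queuing results}

The results above combine as follows.

\begin{theorem}
\label{thm:main}
Let the input be the sum of finitely many on/off sources with non-increasing
hazard rates and a Poisson stream of sessions, all independent and as defined
in section \ref{sec:model}. Let $\kappa=31$, or $\kappa=2$ if every on/off
source is Markov. Let $\varphi$ be any finite convex function which is zero on
$(-\infty,0]$, and let $\varphi'$ be its left derivative. Then, for every $c$
and every $T\in(0,\infty]$,
\begin{equation*}
\int_0^{2T}\E{\varphi(S(t)/2)}\frac{dt}{t}\;\leq\;\E{\varphi(Q_T)}\;\leq\;
\kappa\int_0^T\E{S(t)\varphi'(S(t))}\frac{dt}{t}.
\end{equation*}
The value $+\infty$ is allowed for each term.
\end{theorem}

\begin{proof}
Suppose first that $T$ is finite and $\varphi$ is smooth. All three terms
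depend only on the input in $[0,2T]$. The number of sessions which meet this
interval is Poisson with finite mean $\nu(\E{L}+2T)$. Given their number and
marks, they behave there as independent session sources. Lemmas
\ref{lem:reduce}, \ref{lem:session}, \ref{lem:lower} and \ref{lem:upper} give
\eqref{eqn:bounds} conditionally. All the integrands are non-negative, so the
conditioning can be removed.

For general $\varphi$, let $\varphi_\varepsilon(z)$ be the average of
$\varphi(z-\varepsilon v)$ against a smooth probability density for $v$
supported in $[0,1]$. This function is smooth, convex and zero on
$(-\infty,0]$. As $\varepsilon\downarrow0$, $\varphi_\varepsilon$ increases to
$\varphi$ and $\varphi_\varepsilon'$ increases to the left derivative.
Monotone convergence gives the result for finite $T$, and then for $T=\infty$.
\end{proof}

Taking $\varphi(z)=(z^+)^p$ and $\varphi(z)=(z-b)^+$ gives the following. The
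case $p=1$ is \eqref{eqn:main}.

\begin{corollary}
\label{cor:moments}
For the input of theorem \ref{thm:main} and $p\geq1$, let
$M_p=\int_0^\infty\E{(S(t)^+)^p}dt/t$. Then
\begin{equation*}
2^{-p}M_p\leq\E{Q^p}\leq\kappa pM_p .
\end{equation*}
In particular $\E{Q^p}$ is finite if and only if $M_p$ is finite. For every
$b\geq0$,
\begin{equation*}
\int_0^\infty\E{(S(t)/2-b)^+}\frac{dt}{t}\leq\E{(Q-b)^+}\leq
\kappa\int_0^\infty\E{S(t);\,S(t)>b}\frac{dt}{t}.
\end{equation*}
\end{corollary}

The finiteness criterion does not need regular variation and excludes no value
of the capacity. If all rates are positive and the queue is stable, Little's
law turns \eqref{eqn:main} into bounds on the expected delay on division by
$\E{Y(0)}$.

Convexity gives $z\varphi'(z)\leq\varphi(2z)$. Applying the upper bound to one
system and the lower bound to another then gives a comparison between traffic
models.

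\begin{corollary}
Let two queues have inputs of the kind in theorem \ref{thm:main}, with net
inputs $S$ and $\widetilde S$ and equilibrium queue lengths $Q$ and
$\widetilde Q$. Suppose that, for each $t$, $S(t)$ is no larger than
$\widetilde S(t)$ in the increasing convex order. Then
$\E{Q}\leq2\kappa\Esym[\widetilde Q]$, and
$\E{\varphi(Q)}\leq\kappa\Esym[\varphi(4\widetilde Q)]$ for every $\varphi$ as
in the theorem.
\end{corollary}

These results give a reason to fit a model from this class to the distribution
of traffic volume at each time scale, as advocated in \cite{ribeiro2006}. They
also remove the need to follow the sources jointly. For each $t$, the
distribution of $A(t)$ is a convolution with one factor for each on/off source
and one compound Poisson factor for the sessions.

\subsection{A simpler model --- one source with memoryless off periods}

The fluid version of the constant batch size model in \cite{clegg2006} has a
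single source with exponential off periods. Its expected queue length has a
known closed form \cite{kella1992,dupuis1994}. For this model Spitzer's
formula is exact, and no condition on the hazard rate is needed.

\begin{proposition}
\label{prop:exact}
Let the input be one stationary alternating renewal source of rate $r>0$. Let
its off periods be exponential and its on periods have any distribution with
finite mean. Then $\E{Q_T}=\int_0^T\E{S(t)^+}dt/t$ for every
$T\in(0,\infty]$.
\end{proposition}

\begin{proof}
Let $T$ be finite. Take a smooth $\varphi$ for which $\varphi''$ is a
probability density on $(0,\varepsilon)$ bounded by $2/\varepsilon$. The
difference between \eqref{eqn:idmin} and \eqref{eqn:idavg} is
$\int_0^T\E{(m_t(0)-a_t(0))J_t}dt$.

Consider a path with $X(0)=1$ and $X(t)=0$, and move its first piece to the
end. This carries the distribution on that event to the distribution on
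$\{X(0)=0,\,X(t)=1\}$. The reason is that the off pieces enter the weight of a
path only through their number and total length, and the incomplete on piece
has weight $\overline F_1$ at either end.

The move preserves $S(t)$ and changes the sign of $J_t$. The new net input
differs from a cyclic shift of $S$ by a constant and an error of at most
$|S(t)|$. Hence $m_t(0)-a_t(0)$ changes by at most $2|S(t)|$. The difference
between \eqref{eqn:idmin} and \eqref{eqn:idavg} is therefore at most
$4r\int_0^T\Prob{0<S(t)<\varepsilon}dt$ in absolute value.

This tends to zero with $\varepsilon$, while $\varphi(z)$ and $z\varphi'(z)$
both tend to $z^+$. Since $S(t)/t$ is bounded, dominated convergence gives the
result. Finally let $T\to\infty$.
\end{proof}

\section{Tests of the assumptions}
\label{sec:tests}

It might be hoped that \eqref{eqn:main} holds for all stationary input, or
that the distributions of $A(t)$ could be replaced by their means and
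variances. Three examples show that neither is so.

The first shows that the lower bound needs some condition on the periods. Take
$c=3$ and two independent sources of rate $2$. One is periodic with a uniform
phase, and has on and off periods of length $\varepsilon$. The other is Markov
with both mean periods equal to one. The net input is a triangular wave of
height $\varepsilon$ plus a non-increasing function, so $Q\leq\varepsilon$.

With probability $1/(2e)$ the Markov source is on throughout $[0,1]$, and then
$S(t)$ is an increment of the wave for $t\leq1$. The expected positive part of
this increment, averaged over a full period in $t$, is $\varepsilon/6$. Hence
\begin{equation*}
M_1\geq\frac{\varepsilon}{12e}\sum_{1\leq k\leq1/(2\varepsilon)}\frac1k ,
\end{equation*}
and $M_1/\E{Q}\to\infty$ as $\varepsilon\to0$.

The second example shows that the upper bound can fail for a source with three
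rates. Take $c=1$ and a periodic input with a uniform phase. It has rate $2$
for one time unit, rate $1$ for $L$ units and rate $0$ for two units. The
queue length is one throughout the middle phase, so $\E{Q}\geq L/(L+3)$.

On the other hand, $S(t)>0$ requires $t<L+3$. It also requires time zero to
fall in the first phase or in the last unit of the third. Since
$S(t)\leq\min(t,1)$,
\begin{equation*}
M_1\leq\frac{2\,(1+\log(L+3))}{L+3},
\end{equation*}
and $\E{Q}/M_1\to\infty$ as $L\to\infty$.

The third example, which is of a familiar kind, lies inside the class. Take
$r=1$ and $1/2<c<1$. Let the off periods be exponential with mean one, and let
the on periods be Pareto with mean one and infinite variance. Then $\E{S(t)^+}/t$
is at least $1-c$ times the probability of being on throughout $[0,t]$. That
probability is not integrable in $t$, so $\E{Q}=\infty$.

Now exchange on and off. The mean and the autocovariance of the traffic are
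unchanged, and so are the mean and variance of every $A(t)$. However, the
queue at the ends of on periods is now a reflected random walk whose steps
have negative mean and an exponential upper tail. All moments of $Q$ are
therefore finite.

\section{Conclusions}

For Poisson sessions and independent on/off sources with non-increasing hazard
rates, the expected queue length is given by Spitzer's formula up to a
universal constant factor. Higher moments and the integrated tail obey similar
bounds. Within this class, the distributions of traffic volume over single
intervals decide which moments of order at least one are finite and roughly
how large they are. The autocorrelation does neither.

The constants are not claimed to be the best possible. In particular it is not
known whether \eqref{eqn:main} holds with $\kappa=1$. Two parts of the model
in \cite{clegg2006} are also not covered. One is the discrete-time setting
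with random batch sizes. The other is the multiplexing of finitely many
sources whose off periods are memoryless but whose on periods have arbitrary
distributions. Lemma \ref{lem:reduce} shows that any further source which
meets the upper and lower conditions can be added to the class.

\end{document}
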